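# The Price of Network Transfer in Robust Data Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust data pruning selects $k$ of $n$ samples using a proxy embedding, and the selection is then used to train other networks. The guarantee for Geometric Median (GM) Matching concerns only the proxy. We determine how far such a guarantee can extend to an unseen embedding that distorts distances by a factor of at most $K$ and is fixed independently of the selector's randomness. For a $d$-dimensional proxy, corruption rate $\psi\le1/3$ and $1/\psi\le k\le n/3$, the minimax squared error of the subset mean, relative to the clean variance, has order
$$\psi K^{d/(d+1)}+K^2\psi^{2+2/d}.$$
Given $\psi$ and $K$, a nearest neighbor filter followed by random sampling attains this order. In unrestricted dimension we also find the **sharp constant**. As $K\to\infty$, $\psi\to0$ and $k\psi\to\infty$, the minimax error is asymptotic to $\Psi(\sqrt2K\psi)$, and to $\Psi(K\psi)$ if the distortion is linear. Here $\Psi(u)=u/(2-u)$ for $u\le1$ and $\Psi(u)=u^2$ for $u\ge1$. In contrast, exact GM matching can incur error of order $K^{2/3}$ on large clean datasets.

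## 1 Background

Pruning methods commonly choose samples with a proxy model that differs from the model to be trained (Coleman et al., 2020). For corrupted data, Acharya et al. (2024; 2025) proposed GM Matching, which seeks a subset whose mean approximates the geometric median of the proxy embeddings. The main theorem of the 2024 paper states convergence, at rate $O(1/k)$, to a neighborhood of the clean mean whenever fewer than half of the samples are corrupted. The squared radius of the neighborhood is a multiple of the clean variance.

**Robustness vs Transfer:** That theorem measures error in the proxy space. The paper's main experiment, however, selects with a ResNet-50 and trains a VGG-16 or a ShuffleNet. A sample that looks only slightly unusual to the proxy may be a gross outlier to the second network. Keeping such samples admits corruption, while discarding them loses hard clean examples. We ask what the best possible guarantee in the second network is.

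**Definition 1 (Corrupted data with an unseen embedding).** Let $1\le f<n/2$, $\psi=f/n$ and $K\ge1$. An instance consists of proxy embeddings $x_1,\dots,x_n\in\mathbb R^d$, a partition $[n]=G\cup B$ into clean and corrupted indices with $|B|\le f$, and downstream embeddings $y_1,\dots,y_n$ in any Euclidean space, such that
$$\|x_i-x_j\|\le\|y_i-y_j\|\le K\|x_i-x_j\|\qquad\text{for all }i,j.$$
The instance is **linear** if $y_i=Ax_i$ for a matrix satisfying $\|x\|\le\|Ax\|\le K\|x\|$ for all $x$.

Write $\bar x_U$ and $\mu_U$ for the means of the $x_i$ and of the $y_i$ over $U\subseteq[n]$. The clean variance is $\sigma^2=|G|^{-1}\sum_{i\in G}\|y_i-\mu_G\|^2$.

**Definition 2 (Transfer coefficient).** A pruning rule sees $x_1,\dots,x_n$, $f$ and $K$, and returns a possibly random $k$-subset $S\subseteq[n]$. Its transfer coefficient is the least $\kappa$ such that
$$\mathbb E\|\mu_S-\mu_G\|^2\le\kappa\sigma^2$$
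on every instance. The instance may depend on the rule, but not on its random choices. Let $\kappa_d$ be the infimum of this coefficient over all rules, and let $\kappa_\infty=\sup_d\kappa_d$. Define $\kappa_\infty^{\rm lin}$ likewise using only linear instances.

At $K=1$, this is the robustness criterion of Allouah et al. (2023). They proved the lower bound $f/(n-2f)$ and matched its order for unconstrained estimators when $\psi$ is bounded away from $1/2$. Bareilles et al. (2026) study the same criterion for the selection rule MultiKrum. Such proxy bounds extend to linear instances at the cost of a factor $K^2$, which gives at best $O(K^2\psi)$.

The closest earlier work is Chen and Cherapanamjeri (2023), on estimation in Mahalanobis norm. This corresponds to linear distortion with $K=\infty$. They obtain squared error of order $d\psi$ for small $\psi$, and unbounded error at $\psi=1/(d+1)$. Our main lower bounds share their device of one dataset with many possible clean parts, each sensitive to a different error. Robust Wasserstein estimation (Nietert et al., 2023) controls all Lipschitz functions at once, but does not measure error relative to each function's own variance. To our knowledge, the optimal dependence on a finite $K$ was not known in either the linear or the nonlinear case.

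We determine $\kappa_d$ up to universal constants for $\psi\le1/3$ and $k\le n/3$. We also determine $\kappa_\infty$ and $\kappa_\infty^{\rm lin}$ up to a factor $1+o(1)$ in the limit described in the abstract. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

## 2 Nearest Neighbor (NN) Thinning

The **key** quantity is the distance from a sample to its $b$-th nearest neighbor, for $b$ somewhat larger than $f$. If this distance is small, the sample has clean neighbors, and no admissible embedding can move it far from them. If it is large for many samples, the clean variance is large in every admissible embedding.

Let $\rho_i(b)$ be the distance from $x_i$ to its $b$-th nearest sample, counting $x_i$ itself as the first. This is a classical outlier score (Ramaswamy et al., 2000), related to the score used by Krum (Blanchard et al., 2017). What transfer changes is how many samples should be removed. Set
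$$\delta=\psi\left[K^2\Big(1+\frac1{k\psi}\Big)\right]^{d/(2d+2)}.$$

> **Algorithm 1: NN Thinning**
>
> If $\psi\le1/10$:
> 1. Discard the $t=\lceil n\min(5\delta,1/2)\rceil$ samples with the largest $\rho_i(2f)$.
> 2. Return a uniformly random $k$-subset of the rest.
>
> If $\psi>1/10$, find the smallest closed ball centered at a sample that contains more than $n/2$ samples. Return any $k$ of them.

**Theorem 1.** *For all $1\le f<n/2$, $1\le k\le n/3$, $d\ge1$ and $K\ge1$,*
$$\frac1k+\delta+\delta^{2+2/d}\ \lesssim\ \kappa_d\ \lesssim\ \frac1{1-2\psi}\Big(\frac1k+\delta+\delta^{2+2/d}\Big).$$
*Algorithm 1 attains the upper bound.*

Take $\psi\le1/3$. At $K=1$ the theorem gives $1/k+\psi$, so a bound in terms of the variance alone cannot improve on the sampling term $1/k$. For $k\psi\ge1$ it gives the rate in the abstract, which becomes $K\psi+K^2\psi^2$ once $d\ge\log(K/\psi)$. In that case, for small $K\psi$, the algorithm discards order $Kf$ samples in order to guard against $f$.

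To attain the sharp constant we replace the hard cutoff by a gradual one.

**Definition 3 (Scores).** Fix an integer $\ell\ge2$ with $b=\ell f\le n$. For general instances, set
$$s_i=\rho_i(b)/\sqrt2,\qquad \Lambda=\sqrt2K.$$
For linear instances, set
$$s_i=\min_{I\ni i,\ |I|\ge b}\ \max_{j\in I}\|x_j-\bar x_I\|,\qquad\Lambda=K.$$

> **Algorithm 2: Soft Thinning**
>
> 1. Set $\ell=\lceil\min(K,1/\psi)^{1/4}\rceil$, $M=\ell^2f$ and $w=\min(\Lambda\psi,1)$.
> 2. Sort the samples by increasing score. Cut them into consecutive blocks $I_1,\dots,I_T$ of size $M$, adding the remainder to $I_T$. Let $W=[n]\setminus I_T$.
> 3. For $i\in W$, let $r_i$ be the largest score in its block. Let $\bar r^2$ be the average of $r_i^2$ over $W$.
> 4. On $W$, set $h_i=\big(1-\sqrt w\,r_i/(2\bar r)\big)_+$, or $h_i=1$ if $\bar r=0$. On $I_T$, set $h_i=0$.
> 5. Sample a $k$-subset with inclusion probabilities $kh_i/\sum_jh_j$, using Lemma 1.

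Define
$$\Psi(u)=\begin{cases}u/(2-u),&0\le u\le1,\\ u^2,&u\ge1.\end{cases}$$

**Theorem 2.** *(a) For all $1\le f<n/2$, $1\le k\le n$ and $K\ge3$,*
$$\kappa_\infty\ge\Psi\big((\sqrt2K-3)\psi\big),\qquad \kappa_\infty^{\rm lin}\ge\Psi\big((K-2)\psi\big).$$

*(b) Along any sequence with $K\to\infty$, $\psi\to0$, $k\psi\to\infty$ and $k\le n/3$,*
$$\kappa_\infty=(1+o(1))\,\Psi(\sqrt2K\psi),\qquad\kappa_\infty^{\rm lin}=(1+o(1))\,\Psi(K\psi).$$
*Algorithm 2, with the corresponding score, is eventually well defined and attains these values.*

No assumption is made on the product $K\psi$. In this limit, allowing nonlinear distortion has exactly the effect of multiplying $K$ by $\sqrt2$.

By Theorem 1, the error remains finite up to the breakdown point $1/2$. In unrestricted dimension, however, guaranteeing an error below **one clean standard deviation** requires $\psi<1/(\sqrt2K-3)$, whatever the subset size. At 20% corruption this already fails for $K=6$.

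### 2.1 Consequences for GM Matching

Let $z^{\rm GM}$ minimize $\sum_i\|x_i-z\|$. The objective of GM Matching is to minimize $\|\bar x_S-z^{\rm GM}\|$. On a linear instance, a perfect match gives $\mu_S=Az^{\rm GM}$.

**Theorem 3.** *(a) Let $\psi\le1/3$ and $n\ge12K^{2/3}$. Over linear instances in all dimensions with $\sigma>0$,*
$$\sup\frac{\|Az^{\rm GM}-\mu_G\|^2}{\sigma^2}\asymp K^{2/3}+K^2\psi^2.$$
*Moreover, there is an uncorrupted linear instance in the plane on which, for every $k\le nK^{-2/3}/6$, every minimizer $S$ of the matching objective satisfies $\|\mu_S-\mu_G\|^2\ge K^{2/3}\sigma^2/84$.*

*(b) For general instances with $d\ge n$, every deterministic rule has transfer coefficient at least $2(K^2-1)\min(1,f/k)^2$.*

In the regime of Theorem 2(b), the GM target is therefore suboptimal by an unbounded factor whenever $\psi=o(K^{-2/3})$. Part (b) applies to herding with fixed initialization and tie-breaking. For $k\le f$, its lower bound does not decrease with $\psi$. These are worst-case statements, and they do not conflict with the transfer observed on image benchmarks.

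## 3 Conclusion

We characterized how well a robustly pruned subset can preserve the clean mean in an unseen embedding. In high dimension and for $k\psi\ge1$, the governing parameter is $K\psi$, and the matching rules combine local outlier scores with random sampling. Unlike the GM, these rules use $\psi$ and $K$. They run in polynomial time, except for the linear score, for which we claim no efficient algorithm. Sharp constants at fixed $d$, $K$ or $k\psi$ remain open, as does the precise dependence on $1-2\psi$.

# Supplementary Material

## 4 Complete Proofs

For nonempty $U\subseteq[n]$, put
$$V(U)=\sum_{i\in U}\|y_i-\mu_U\|^2=\frac1{2|U|}\sum_{i,j\in U}\|y_i-y_j\|^2,$$
and define $V_x(U)$ likewise for the proxy. The pairwise formula gives $V_x(U)\le V(U)$. Also, $V(G)\le n\sigma^2$.

### 4.1 Intermediate Lemmas

**Lemma 1.** *Let $p$ be a probability vector on $[n]$ with $kp_i\le1$ for all $i$. One can efficiently sample a $k$-subset $S$ with inclusion probabilities $kp_i$ such that, for all vectors $y_i$,*
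$$\mathbb E\|\mu_S\|^2\le\Big\|\sum_ip_iy_i\Big\|^2+\frac2k\sum_ip_i\|y_i\|^2.$$
*If $p$ is uniform on a set, uniform sampling from that set suffices.*

*Proof.* Srinivasan (2001) shows that for any $\pi\in[0,1]^n$ with sum $k$, one can efficiently sample a $k$-subset with $\Pr(i\in S)=\pi_i$ and $\Pr(i,j\in S)\le\pi_i\pi_j$ for $i\ne j$. Uniform sampling also has these properties. Take $\pi=kp$.

The covariance matrix $C$ of the inclusion indicators has nonpositive off-diagonal entries and zero row sums. Hence
$$\sum_{i,j}C_{ij}\langle y_i,y_j\rangle\le2\sum_iC_{ii}\|y_i\|^2\le2k\sum_ip_i\|y_i\|^2.$$
Dividing by $k^2$ bounds the variance of $\mu_S$. ∎

**Lemma 2.** *Each score of Definition 3 satisfies, on its class of instances,*
$$\|y_i-\mu_G\|\le\frac{\ell}{\ell-1}\Lambda s_i+\frac\sigma{\sqrt\psi}\qquad\text{for all }i,\tag{1}$$
$$V(U)\ge(|U|-b)\min_{i\in U}s_i^2\qquad\text{for all nonempty }U.\tag{2}$$

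*Proof.* Any $C\subseteq G$ with $|C|\ge f$ satisfies $\|\mu_C-\mu_G\|^2\le V(G)/f\le\sigma^2/\psi$. For (1), it therefore suffices to find such a $C$ with $\|y_i-\mu_C\|\le\frac\ell{\ell-1}\Lambda s_i$. For (2), it suffices to bound $V_x(U)$. Write $s=\min_{i\in U}s_i$.

*General score.* Let $C$ consist of the clean samples among the $b$ nearest to $x_i$. Then $|C|\ge b-f\ge f$ and $\|y_i-\mu_C\|\le K\rho_i(b)=\Lambda s_i$.

Each sample of $U$ has at least $|U|-b$ samples of $U$ at distance at least $\sqrt2s$. The pairwise formula gives (2).

*Linear score.* Let $I$ attain the minimum defining $s_i$, and take $C=I\cap G$. The vectors $x_j-\bar x_I$ sum to zero over $I$, so
$$\|\bar x_C-\bar x_I\|\le\frac{fs_i}{b-f}=\frac{s_i}{\ell-1}.$$
Thus $\|x_i-\bar x_C\|\le\ell s_i/(\ell-1)$, and applying $A$ proves (1).

For (2) we use the mean shift argument (Cheng, 1995). Assume $s>0$ and fix $0<r<s$. Let $c_*$ maximize
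$$F(c)=\sum_{j\in U}\big(r^2-\|x_j-c\|^2\big)_+,$$
and let $I=\{j\in U:\|x_j-c_*\|<r\}$, which is nonempty. The quadratic $\sum_{j\in I}(r^2-\|x_j-c\|^2)$ is at most $F(c)$, with equality at $c_*$. It is therefore maximized at $c_*$, so $c_*=\bar x_I$.

If $|I|\ge b$, the members of $I$ would have scores below $s$. Hence $|I|<b$, and
$$|U|r^2-V_x(U)\le F(\bar x_U)\le F(c_*)\le br^2.$$
Let $r\uparrow s$. ∎

**Lemma 3.** *In Algorithm 2, let $\langle\cdot\rangle$ denote averaging over $W$. Put $u=\Lambda\psi$, $\bar h=\langle h\rangle$, $\chi^2=\langle h^2\rangle/\bar h^2-1$ and $\zeta=1/(2\sqrt w\,\bar h)$. Then*
$$\bar h\ge\frac12,\qquad h_ir_i\le\frac{\bar r}{2\sqrt w},\qquad h_ir_i^2\le\frac{\bar r^2}w,\qquad\chi^2+u^2\zeta^2\le\Psi(u).$$

*Proof.* By construction, $\langle(1-h)^2\rangle\le w/4\le1/4$, so $\bar h\ge1/2$. The next two bounds are trivial if $\bar r=0$. Otherwise, with $R=2\bar r/\sqrt w$, they follow because $r(1-r/R)_+$ is at most $R/4$ and vanishes for $r\ge R$.

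Since $\langle h^2\rangle\le2\bar h-1+w/4$,
$$1+\chi^2+w^2\zeta^2=\frac{\langle h^2\rangle+w/4}{\bar h^2}\le\frac{2\bar h-(1-w/2)}{\bar h^2}\le\frac1{1-w/2}.$$
The last step is $(\bar h-(1-w/2))^2\ge0$. This proves the claim for $u\le1$, where $w=u$. For $u>1$ we have $w=1$, so $\chi^2+u^2\zeta^2\le u^2(\chi^2+\zeta^2)\le u^2$. ∎

### 4.2 Proof of Theorem 1

Recall that we must compare $\kappa_d$ with $1/k+\delta+\delta^{2+2/d}$. Put $v=K\sqrt{\psi(\psi+1/k)}$. Then
$$\psi\le\delta\le v,\qquad\delta^{2+2/d}=v^2\psi^{2/d}.\tag{3}$$

**Lower bound.** Fix a rule with finite coefficient $\kappa$. We begin with two instances on a line, with $y=x$.

First, place $\lceil n/(4k)\rceil$ samples at $1$ and the rest at $0$, all clean. The mean lies in $[1/(4k),7/(12k)]$ and $\sigma^2\le1/k$. Every subset mean is a multiple of $1/k$, so $\kappa\ge1/(16k)$.

Second, following Allouah et al. (2023), place $f$ samples at $1$ and the rest at $0$. Taking $G$ to be the zeros forces $\mu_S=0$ almost surely. Taking $G=[n]$ then gives $\kappa\ge\psi$.

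If $K\le2$, then $\delta\le2(\psi+1/k)\le3$, and these two bounds suffice. Assume from now on that $K>2$.

For $L\ge2$, the unit ball centered at $2e_1$ contains $L$ points at mutual distances at least $s=L^{-1/d}$. Indeed, the radius-$s$ balls around a maximal $s$-separated set cover the unit ball, so that set has at least $s^{-d}$ points. Put a cluster of at most $f$ samples at each of the $L$ points, and any remaining samples at the origin.

In instance $j$, let $B$ be cluster $j$ and set
$$y_i=\big(x_i,\ s\sqrt{K^2-1}\;\mathbf 1[i\in B]\big).$$
This is admissible because cluster $j$ is at distance at least $s$ from all other samples. The law of $S$ is the same in all $L$ instances.

Let $X_j$ count the selected samples in cluster $j$. Since $X_j$ is a nonnegative integer, $\mathbb EX_j^2\ge\frac12(\mathbb EX_j+(\mathbb EX_j)^2)$. The last coordinate in instance $j$, together with $K^2-1\ge3K^2/4$, gives
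$$\mathbb EX_j\ge\frac{k\psi}{12}\quad\Longrightarrow\quad\mathbb E\|\mu_S-\mu_G\|^2\ge\frac{s^2v^2}{384}.\tag{4}$$

*Case $\delta>1$.* Distribute all samples among $L=\lceil n/f\rceil\le2/\psi$ clusters. Then $\sigma^2\le1$, and some $j$ has $\mathbb EX_j\ge k\psi/2$. By (3) and (4),
$$\kappa\gtrsim v^2\psi^{2/d}=\delta^{2+2/d}\ge\delta.$$

*Case $\delta\le1$.* Use $L=\max(2,\lfloor\delta/\psi\rfloor)$ clusters of size $f$. Then $Lf\le n$ and $\delta/2\le L\psi\le2\delta$. The fraction of clean samples away from the origin is
$$q=\frac{(L-1)f}{n-f}\in[L\psi/2,\ L\psi],$$
and $\sigma^2\le9q$.

If $\sum_j\mathbb EX_j\le kq/6$, the first coordinate of $\mathbb E\mu_S$ is at most $q/2$, whereas that of $\mu_G$ is at least $q$. Hence $\kappa\ge q/36\gtrsim\delta$. Otherwise some $j$ has $\mathbb EX_j\ge kq/(6L)\ge k\psi/12$, and (3) and (4) give
$$\kappa\gtrsim\frac{v^2(\psi/\delta)^{2/d}}\delta=\delta.$$
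Since $\delta\ge\delta^{2+2/d}$ in this case, the lower bound follows.

**Upper bound for $\psi\le1/10$.** Let $W$ be the retained set and $\rho=\max_{i\in W}\rho_i(2f)$. We have $t\ge5f$, $|W|\ge n/3\ge k$ and $\theta:=t/n\asymp\min(\delta,1)$.

We first bound $\rho$. Let $r^2=4\sigma^2/\theta$. At most $t/4$ clean samples lie farther than $r$ from $\bar x_G$. So at least $t-f-t/4\ge t/2$ discarded samples lie within $r$ of $\bar x_G$.

Suppose $\rho>0$. The open ball of radius $\rho$ around a discarded sample contains fewer than $2f$ samples. A greedy choice thus gives at least $t/(4f)>1$ samples within $r$ of $\bar x_G$, at mutual distances at least $\rho$. This implies $\rho\le2r$. Comparing volumes gives $t/(4f)\le(1+2r/\rho)^d\le(4r/\rho)^d$, and so
$$\rho^2\lesssim\sigma^2\psi^{2/d}\theta^{-1-2/d}.\tag{5}$$

Translate so that $\mu_G=0$. By (1) with $\ell=2$, every $i\in W$ has $\|y_i\|\le2K\rho+\sigma/\sqrt\psi$. Also,
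$$\Big\|\sum_{G\cap W}y_i\Big\|=\Big\|\sum_{G\setminus W}y_i\Big\|\le\sigma\sqrt{tn}.$$
Using $|B|\le f$ and $\psi\le\theta$, we obtain
$$\|\mu_W\|^2\lesssim\theta\sigma^2+\psi^2K^2\rho^2,\qquad\frac1{|W|}\sum_W\|y_i\|^2\lesssim\sigma^2+\psi K^2\rho^2.$$
Lemma 1 gives $\mathbb E\|\mu_S\|^2\lesssim(1/k+\theta)\sigma^2+v^2\rho^2$. By (3) and (5), the coefficient is at most a constant times
$$\frac1k+\theta+\delta^{2+2/d}\theta^{-1-2/d}\ \lesssim\ \frac1k+\delta+\delta^{2+2/d}.$$

**Upper bound for $\psi>1/10$.** Now let $r^2=4\sigma^2/(1-2\psi)$. At most $n(1-2\psi)/4$ clean samples lie farther than $r$ from $\bar x_G$, so more than $n/2$ lie within $r$.

The ball chosen by the algorithm therefore has radius at most $2r$ and contains one of those samples. Every selected $x_i$ is within $5r$ of $\bar x_G$, and
$$\|y_i-\mu_G\|\le\frac K{|G|}\sum_{j\in G}\|x_i-x_j\|\le K(5r+\sigma)\le6Kr.$$
The coefficient is at most $144K^2/(1-2\psi)$. This suffices because $\delta^{2+2/d}\ge K^2\psi^4\gtrsim K^2$. ∎

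### 4.3 Proof of Theorem 2

We first prove the two lower bounds, and then show that Algorithm 2 has coefficient at most $(1+o(1))\Psi(\Lambda\psi)$.

**Part (a), general instances.** Put $D=\sqrt{2(K^2-1)}$, so that $D\ge4$ and $D\ge\sqrt2K-1$. Let $P=\min(n,\lfloor Df\rfloor)$ and take orthonormal vectors $e_0,\dots,e_P$. Set $x_i=e_0+e_i$ for $i\le P$, and $x_i=0$ otherwise. Any two distinct locations have squared distance $2$.

For $B\subseteq[P]$ of size $f$, set
$$y_i=x_i-D\,\mathbf 1[i\in B]\,e_0.$$
Each nonzero squared distance becomes $2$, $2+D^2$ or $1+(D-1)^2$. All three lie in $[2,2K^2]$, so the instance is admissible.

Choose $B$ uniformly, independently of $S$. Then
$$\mathbb E\langle e_0,\mu_S\rangle=\frac{\mathbb E|S\cap[P]|}k\Big(1-\frac{Df}P\Big).$$
For every $B$, we have $\langle e_0,\mu_G\rangle=q:=(P-f)/(n-f)$ and $\sigma^2\le2q-q^2$. Averaging the rule's guarantee over $B$ and applying Jensen's inequality gives
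$$\kappa\,(2q-q^2)\ge\big(q-\mathbb E\langle e_0,\mu_S\rangle\big)^2.$$

If $Df\le n$, the expectation is nonpositive, so $\kappa\ge\Psi(q)$, with $q\ge(D-2)\psi$. If $Df>n$, then $q=1$ and the expectation is $1-D\psi$, so $\kappa\ge\Psi(D\psi)$. Both cases imply the claim because $\Psi$ is increasing.

**Part (a), linear instances.** Let $z_0,\dots,z_J\in\mathbb R^J$ be the unit vertices of a regular simplex. They sum to zero and have pairwise inner products $-1/J$. Put at most $f$ samples at each vertex and the rest at the origin.

Some $j$ satisfies $\mathbb E\langle z_j,\bar x_S\rangle\ge0$. Let $B$ be the samples at $z_j$, and take $A=\mathrm{Id}+(K-1)z_jz_j^\top$. If $q$ is the fraction of clean samples away from the origin, then
$$\langle z_j,\mu_G\rangle=-\frac{Kq}J,\qquad\sigma^2\le q+\frac{K^2q(1-q)}{J^2}.$$
Consequently,
$$\kappa\ge\frac q{J^2/K^2+1-q}.\tag{6}$$

If $K\psi\le1$, take $J=\lfloor K\rfloor-1$ and exactly $f$ samples per vertex. Then $q=Jf/(n-f)\ge(K-2)\psi$, and (6) gives $\kappa\ge\Psi(q)$.

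If $K\psi>1$, take $J=\lceil n/f\rceil-1<1/\psi$ and put all samples at the vertices. Then $q=1$, and (6) gives $\kappa\ge K^2\psi^2=\Psi(K\psi)$.

The last construction gives the bound $K^2\psi^2$ for every $K\ge1$. It also applies with any proxy-space estimator in place of $\bar x_S$.

**Part (b).** The ratio $\Psi(u)/u^2$ is nonincreasing, so $\Psi(cu)\ge c^2\Psi(u)$ for $0<c\le1$. Part (a) therefore supplies both asymptotic lower bounds.

For the upper bounds, use the notation of Lemma 3. Translate so that $\mu_G=0$, and put $N=|W|>n-2M$. The choice of $\ell$ gives
$$\ell\to\infty,\qquad\ell^2\psi=o(w),\qquad\frac{n-N}N=o(w).\tag{7}$$
Directly from the definitions, $w\le2\Psi(u)$ and $u^2/w\le2\Psi(u)$.

Eventually $N\ge2n/3$. The probabilities $p_i=h_i/(N\bar h)\le2/N$ then satisfy $kp_i\le1$, so the algorithm is well defined.

*Step 1: split the clean variance.* Write $V(G)=V_{\rm b}+V_{\rm w}$, where
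$$V_{\rm b}=\sum_{t=1}^T|I_t\cap G|\,\|\mu_{I_t\cap G}\|^2,\qquad V_{\rm w}=\sum_{t=1}^TV(I_t\cap G).$$
We will charge the loss of clean samples to $V_{\rm b}$ and the retained corruption to $V_{\rm w}$.

Every score in $I_{t+1}$ is at least the largest score in $I_t$. Applying (2) to $I_2\cap G,\dots,I_T\cap G$ gives
$$V_{\rm w}\ge\frac{M-f-b}M\,N\bar r^2=(1-o(1))\,N\bar r^2.\tag{8}$$
In particular, $\bar r^2\lesssim\sigma^2$.

*Step 2: bound the bias.* The $p_i$ are constant on blocks, and $\sum_Gy_i=0$. Grouping by blocks and applying Cauchy–Schwarz gives
$$\Big\|\sum_Gp_iy_i\Big\|^2=\Big\|\sum_G\Big(p_i-\frac1N\Big)y_i\Big\|^2\le V_{\rm b}\sum_{i=1}^n\Big(p_i-\frac1N\Big)^2=\Big(\chi^2+\frac{n-N}N\Big)\frac{V_{\rm b}}N.$$

On $W$ we have $s_i\le r_i$, and Lemma 3 gives $p_ir_i\le\zeta\bar r/N$. By (1) and (8),
$$\sum_Bp_i\|y_i\|\le\frac\ell{\ell-1}\cdot\frac{\Lambda f}N\,\zeta\bar r+3\sigma\sqrt\psi\le(1+o(1))\,u\zeta\sqrt{\frac{V_{\rm w}}N}+3\sigma\sqrt\psi.$$

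Add the clean and corrupted contributions, and apply Cauchy–Schwarz to the pair $(\sqrt{V_{\rm b}},\sqrt{V_{\rm w}})$:
$$\Big\|\sum_ip_iy_i\Big\|\le(1+o(1))\sqrt{\chi^2+u^2\zeta^2+\frac{n-N}N}\;\sqrt{\frac{V(G)}N}+3\sigma\sqrt\psi.$$
By Lemma 3 and (7), this is at most $(1+o(1))\,\sigma\sqrt{\Psi(u)}$.

*Step 3: bound the sampling error.* We have $\sum_Gp_i\|y_i\|^2\le3\sigma^2$. Lemma 3 gives $p_ir_i^2\le2\bar r^2/(wN)$ on $W$. Together with (1) and (8), this yields
$$\sum_Bp_i\|y_i\|^2\lesssim\Big(1+\frac{\Lambda^2\psi}w\Big)\sigma^2.$$
Since $k\psi\to\infty$,
$$\frac2k\sum_ip_i\|y_i\|^2\lesssim\frac{\psi+u^2/w}{k\psi}\,\sigma^2=o(\Psi(u))\,\sigma^2.$$

Lemma 1 now gives $\mathbb E\|\mu_S\|^2\le(1+o(1))\Psi(u)\sigma^2$. All $o(1)$ terms are independent of the instance and its dimension. ∎

### 4.4 Proof of Theorem 3

**Part (a), lower bound.** The second simplex construction in Section 4.3 gives $K^2\psi^2$ for any estimator, including the GM.

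For the term $K^{2/3}$, choose an integer
$$a\in[nK^{-2/3}/6,\ nK^{-2/3}/3]$$
with $n-a$ even. This is possible because the interval has length at least $2$. Put $\eta=a/n$. Place $a$ samples at $(0,\eta)$ and $(n-a)/2$ at each of $(\pm1,0)$, all clean.

The unit vectors from $(0,\eta)$ to the other samples have a sum of norm $(n-a)\eta/\sqrt{1+\eta^2}<a$. Thus $(0,\eta)$ is the unique GM. With $A=\operatorname{diag}(1,K)$,
$$\|Az^{\rm GM}-\mu_G\|=K\eta(1-\eta)\ge\frac{K^{1/3}}9,\qquad\sigma^2\le1+K^2\eta^3\le\frac{28}{27}.$$
The squared error is therefore at least $K^{2/3}\sigma^2/84$. For $k\le a$, the matching objective has minimum zero, so every minimizer has $\mu_S=Az^{\rm GM}$.

**Part (a), upper bound.** Rescale and translate so that $\sigma=1$ and $z^{\rm GM}=0$. As in Acharya et al. (2024), comparing the GM objective at $0$ and at $\bar x_G$ gives
$$(|G|-|B|)\,\|\bar x_G\|\le2\sum_G\|x_i-\bar x_G\|\le2|G|.$$
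Since $|B|\le|G|/2$, we get $\|\bar x_G\|\le4$. The average of $\|x_i\|^2$ over $G$ is thus at most $17$.

Let $\Delta=\|\mu_G\|$. We may assume $\Delta\ge4$. Put $e=\mu_G/\Delta$ and $g_i=\langle e,Ax_i\rangle$. On $G$, the $g_i$ have mean $\Delta$ and variance at most $1$.

Optimality of the GM supplies vectors $\xi_i$ of norm at most $1$ that sum to zero, with $\xi_i=x_i/\|x_i\|$ whenever $x_i\ne0$. Hence
$$\frac1{|G|}\sum_G\langle e,A\xi_i\rangle\le\frac{K|B|}{|G|}\le\frac32K\psi.$$

By the Chebyshev and Markov inequalities, at least half of the clean samples have both $g_i\ge\Delta/2$ and $\|x_i\|\le9$. Each of them contributes at least $\Delta/18$ to the sum. A term can be negative only if $g_i\le0$. Such terms form a fraction at most $\Delta^{-2}$, and each is at least $-K$. Therefore
$$\frac\Delta{36}\le\frac32K\psi+\frac K{\Delta^2}.$$
It follows that $\Delta\le108K\psi$ or $\Delta^3\le72K$, which proves the upper bound.

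**Part (b).** Let $x_1,\dots,x_n$ be orthonormal, and let $S$ be the rule's output. Choose $B\subseteq S$ of size $\min(f,k)$ and set
$$y_i=\big(x_i,\ \sqrt{2(K^2-1)}\;\mathbf 1[i\in B]\big).$$
This instance is admissible and has $\sigma^2\le1$. The last coordinate of $\mu_S-\mu_G$ equals $\sqrt{2(K^2-1)}\,\min(1,f/k)$, which gives the claim. ∎
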